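# The Dimension of Multi-scale Attributed Network Embeddings

Claude

*Autonomous unpublished manuscript*

***Abstract*—The attributed embeddings MUSAE and AE are known to factorize node-attribute matrices of pointwise mutual information (PMI) when both the dimension and the corpus are unlimited. We determine how well this factorization holds in a given dimension. On every sufficiently large network with $k$ attributes per node, the worst-case excess loss in dimension $d$ is governed by the probability that a random walk ends outside its $d/k$ likeliest destinations. At any fixed accuracy, our upper and lower bounds match up to a constant factor in $d$. For maximum degree $\Delta$, the threshold at scale $r$ is $k(\Delta-1)^{(1-2/\Delta)r+O(\sqrt r)}$, which is exponentially smaller than the dimension given by exact factorization methods. We find the exact limiting loss across this threshold. We also prove a finite-corpus guarantee that covers second-order walks and needs no mixing assumption.**

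***Index Terms*—Node embedding, matrix factorization, embedding dimension.**

## I. Introduction

An attributed embedding describes a node through the attributes found around it. Rozemberczki, Allen and Sarkar [1] obtain such embeddings by running Skip-gram with negative sampling (SGNS) [2] on node-attribute pairs collected along random walks. Their algorithm *MUSAE* trains one embedding for each walk distance, or *scale*, $r=1,\dots,t$. Their algorithm *AE* pools the scales. *Walklets* [3] and *DeepWalk* [4] are the cases in which the only attribute of a node is its identity.

The main theorem of [1] states that MUSAE approximately factorizes $\log(c\mathbf P^r\mathbf F\mathbf E^{-1})-\log b$, in notation recalled below. It gives no bound on the error. Its proof takes infinitely long first-order walks and optimizes each matrix entry separately, as is possible when the dimension reaches the number of nodes or attributes. In practice each scale receives a few dozen dimensions, while neighbourhoods grow quickly with the scale. The theorem therefore leaves open which scales are factorized at all.

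We replace it with a two-sided quantitative theorem. Our contributions are:

1) For every network and attribute assignment, we bound the excess loss in dimension $d$ by a *tail profile* of the walk. The bound does not involve the number of nodes or the size of the attribute dictionary (Theorem 1(i)).
2) We prove a matching lower bound on *each* sufficiently large network. It holds for random attributes, against all embeddings, with no restriction on their norms (Theorem 1(ii)).
3) For networks of maximum degree $\Delta$, we compute the limiting worst-case excess loss exactly, for both MUSAE and AE (Theorems 2 and 3). For $\Delta=3$, the threshold is $k\,2^{r/3+O(\sqrt r)}$, whereas earlier constructions use order $k\,2^r$ dimensions.
4) We show that near-minimizers of the loss on a finite corpus approximate the PMI matrix in this dimension, with a number of walks linear in the number of nodes (Theorem 4).

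Along the way we correct the matrix of [1] for nodes with unequal numbers of attributes (Lemma 1).

Section II reviews earlier work and Section III defines the models and error measures. Section IV contains the results, and Section V discusses their limits. Two lemmas are proved in the Appendix.

## II. Related Work

Levy and Goldberg [5] identified shifted PMI as the entrywise optimum of SGNS. Qiu et al. [6] computed this matrix for DeepWalk and for the second-order walks of *node2vec* [7], and [1] extended the first-order calculation to attributes. Convergence rates for co-occurrence counts appear in [8], [9], but these do not address the dimension. Davison and Austern [10] study dimension-constrained minimizers for graphs drawn from a graphon. Our networks are arbitrary and fixed.

The closest results on dimension concern exact representation. Alon, Frankl and Rödl [11] showed by polynomial interpolation that a binary matrix with at most $N$ ones per row has sign rank at most $2N+1$. Chanpuriya et al. applied this to logistic embeddings of bounded-degree graphs [12], and later gave a bound in terms of arboricity [13]. Wang et al. [14] determine the dimension for exact retrieval of all small subsets, and [15], [16] study retrieval with a margin.

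The polynomial construction adapts directly to SGNS. One interpolates the finite PMI values in a row and subtracts a large multiple of a squared polynomial that vanishes at those entries. This gives vanishing excess loss in dimension $2N+1$, where $N$ counts *all* attributes reachable in $r$ steps. We take this as the benchmark. At degree $\Delta$, the number $N$ can be of order $k(\Delta-1)^r$. Lower bounds for exact representation do not apply once a fraction of the entries may be wrong, and our results show that the two problems have different exponents.

Several of our tools come from elsewhere. Least-norm interpolation on a sparse support is the dual certificate construction of sparse recovery [17], and Gaussian embeddings are used for retrieval in [14]. Bounding the complexity of low-rank matrices through Warren's theorem [18] follows [11] and Srebro, Alon and Jaakkola [19]. The Gaussian window in Theorem 2 comes from the distance of a walk on a regular tree, as in the cutoff theorem of Lubetzky and Peres [20]. An information-theoretic reading of the SGNS loss is given in [21].

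## III. Attributed Embedding Models

Let $G=(V,E)$ be a finite simple graph without isolated nodes. Write $\mathbf A$ for its adjacency matrix, $\mathbf D$ for its degree matrix, $c$ for its volume, and $\mathbf P=\mathbf D^{-1}\mathbf A$. Each node $u$ has a nonempty attribute set $F_u$. The binary node-attribute matrix is $\mathbf F$, and $\mathbf E=\operatorname{diag}(\mathbf 1^\top\mathbf D\mathbf F)$.

The number of negative samples is $b\ge1$. We write $d$ for the dimension of a single SGNS run, so MUSAE with total dimension $d'$ has $d=d'/t$. Logarithms are natural, and $\|\cdot\|_1$ is the entrywise norm.

### A. Corpus and target matrix

Both algorithms draw $n$ independent walks $w_1,\dots,w_l$ with $l>t$, starting at nodes chosen in proportion to degree. At scale $r$, MUSAE records the ordered pairs $(w_j,w_{j+r})$ and $(w_{j+r},w_j)$ for $j\le l-t$. AE records these pairs for all $r\le t$ together. A recorded pair $(v,u)$ adds $(v,f)$ to the corpus for every $f\in F_u$.

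Let $\hat{\mathbf J}$ be the empirical distribution of recorded pairs. We call $\mathbf J=\mathbb E\hat{\mathbf J}$ the *pair law*. It is symmetric for both first- and second-order walks. Let $\pi$ be its marginal, and put $\mathbf K_{vu}=\mathbf J_{vu}/\pi_v$.

The empirical corpus distribution $\hat\mu$ is $\hat{\mathbf J}\mathbf F$, normalized to have sum one. Its population version is

$$\mu=\mathbf J\mathbf F/\bar k,\qquad \bar k=\sum_u\pi_u|F_u|.$$

Let $\rho$ and $\nu$ be the node and attribute marginals of $\mu$, and let $p_v(f)=\mu_{vf}/\rho_v$. Rows and columns of zero mass are ignored. The shifted PMI matrix is

$$\mathbf M_{vf}=\log\frac{\mu_{vf}}{b\rho_v\nu_f}\in[-\infty,\infty).$$

**Lemma 1.** *For first-order walks, $\mathbf K=\mathbf P^r$ for MUSAE at scale $r$, and $\mathbf K=\frac1t\sum_{r=1}^t\mathbf P^r$ for AE. In both cases*

$$\mathbf M=\log\!\Big((\mathbf 1^\top\mathbf D\mathbf F\mathbf 1)\,\operatorname{diag}(\mathbf K\mathbf F\mathbf 1)^{-1}\mathbf K\mathbf F\mathbf E^{-1}\Big)-\log b .$$

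*Proof.* The walk is stationary and reversible, so $\mathbf J=\mathbf D\mathbf K/c$. With $Z=\mathbf 1^\top\mathbf D\mathbf F\mathbf 1$, we have $\mu=\mathbf D\mathbf K\mathbf F/Z$, $\rho=\mathbf D\mathbf K\mathbf F\mathbf 1/Z$ and $\nu_f=\mathbf E_{ff}/Z$. Substitution gives the formula. □

If all nodes have equally many attributes, this is the matrix of [1]. Otherwise the two differ by a row-dependent shift. For example, take a triangle whose nodes all carry $f$, and give one node $v$ a second attribute. At $r=1$ the PMI of $(v,f)$ is $\log(4/3)$, while the formula of [1] gives $0$.

### B. Measuring the factorization error

Embeddings $g_v,h_f\in\mathbb R^d$ correspond to matrices $\mathbf X_{vf}=g_v^\top h_f$ of rank at most $d$. Put $\phi(z)=\log(1+e^z)$, and let $\sigma=\phi'$ be the sigmoid. Averaged over negative samples from $\nu$, as in [1], [5], the SGNS loss is

$$L(\mathbf X)=\sum_{v,f}\big[\mu_{vf}\,\phi(-\mathbf X_{vf})+b\rho_v\nu_f\,\phi(\mathbf X_{vf})\big].$$

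For $a,a'\ge0$, define

$$\Lambda(a,a')=\inf_z\,[a\phi(-z)+ba'\phi(z)]=a\log\Big(1+\frac{ba'}a\Big)+ba'\log\Big(1+\frac a{ba'}\Big),$$

with value $0$ if $aa'=0$. As an infimum of nondecreasing linear functions, $\Lambda$ is nondecreasing, homogeneous, concave and superadditive. The inequalities $z/(1+z)\le\log(1+z)\le\sqrt z$ give

$$\frac{2baa'}{a+ba'}\le\Lambda(a,a')\le2\sqrt{baa'}.\tag{1}$$

Our bounds use the increasing, strictly concave function

$$\Psi(\tau)=\Lambda(\tau,1)=\tau\log(1+b/\tau)+b\log(1+\tau/b).$$

The value $\Psi(1)$ is the loss of the uninformative constant matrix $\mathbf X\equiv-\log b$.

The unconstrained infimum of the loss is $L^*=\sum_{v,f}\Lambda(\mu_{vf},\rho_v\nu_f)$, approached as $\mathbf X\to\mathbf M$. Let $w_{vf}=\mu_{vf}+b\rho_v\nu_f$, and let $\mathrm{kl}$ be the binary relative entropy. We use two measures of error:

$$\operatorname{Exc}(\mathbf X)=L(\mathbf X)-L^*=\sum_{v,f}w_{vf}\,\mathrm{kl}\big(\sigma(\mathbf M_{vf})\,\|\,\sigma(\mathbf X_{vf})\big),$$

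$$\operatorname{Err}(\mathbf X)=\sum_{v,f}w_{vf}\big|\sigma(\mathbf X_{vf})-\sigma(\mathbf M_{vf})\big|=\sum_{v,f}\big|\mu_{vf}\sigma(-\mathbf X_{vf})-b\rho_v\nu_f\sigma(\mathbf X_{vf})\big|.\tag{2}$$

The weights sum to $1+b$, so Pinsker's inequality and Cauchy–Schwarz give

$$\operatorname{Err}(\mathbf X)^2\le\tfrac{1+b}2\operatorname{Exc}(\mathbf X).\tag{3}$$

Both measures remain finite when $\mathbf M$ has infinite entries. If $\mathbf X$ and $\mathbf M$ are clipped to $[-A,A]$, their $w$-weighted $\ell_1$ distance is at most $\operatorname{Err}(\mathbf X)/\sigma'(A)$. We write $\operatorname{Exc}_d$ for the infimum of $\operatorname{Exc}$ over matrices of rank at most $d$.

## IV. Analysis of Attributed Embedding as Low-rank Factorization

*Notation:* For real $x\ge0$, let

$$\tau_v(x)=1-\max\Big\{\sum_u a_u\mathbf K_{vu}\;:\;0\le a_u\le1,\ \sum_ua_u\le x\Big\}.$$

For integer $x$, this is the mass of $\mathbf K_{v\cdot}$ outside its $x$ heaviest nodes. The *tail profiles* are

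$$T(x)=\sum_v\pi_v\tau_v(x),\qquad \Phi(x)=\sum_v\pi_v\Psi(\tau_v(x)).$$

They depend on the network and the walk, and not on the attributes. For $\eta,\varepsilon\in(0,1]$, put

$$B(\eta,\varepsilon)=144\,\eta^{-1}\log^2(6/\eta)\,\log(9b/\varepsilon).$$

In the *random $(k,m)$ assignment*, the dictionary is $[k]\times[m]$ and $F_u=\{(j,\xi_{uj}):j\in[k]\}$, where the $\xi_{uj}$ are independent and uniform on $[m]$. Thus each node has $k$ categorical fields with $m$ possible values each. We write $U$ for the uniform distribution on this dictionary.

### A. Multi-scale case (MUSAE)

The first lemma fits selected entries of each row and bounds the cost of all the others.

**Lemma 2.** *Let $\mu$ be any distribution on node-attribute pairs, and let $s\ge1$. For each $v$, let $S_v$ be a set of at most $s$ attributes. If $d\ge sB(\eta,\varepsilon)$, then*

$$\operatorname{Exc}_d\le(1+\eta)\sum_v\rho_v\Psi\big(1-p_v(S_v)\big)+\varepsilon .$$

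*Proof.* See Appendix. □

The second shows that low-rank scores cannot distinguish attributes reached by a diffuse walk from uniform attributes. Counting all embeddings would not prove this, since they have more than $d|V|$ parameters while the assignment has only $k|V|$ random entries. The proof first samples a set of rows and counts only on those.

**Lemma 3.** *Let $\alpha$ be a fixed distribution on $V$. For each $v$ in its support, let $\mathbf Q_{v\cdot}$ be a fixed distribution on $V$ with entries at most $1/x$, where $x>0$. For the random $(k,m)$ assignment, put $\tilde p_v=(\mathbf Q\mathbf F)_{v\cdot}/k$ and*

$$\delta_v(\mathbf X)=\max_{z\in\mathbb R}\,(U-\tilde p_v)\{f:\mathbf X_{vf}\le z\}\ \ge0 .$$

*Then, for an absolute constant $C_0$,*

$$\mathbb E\sup_{\operatorname{rank}\mathbf X\le d}\ \sum_v\alpha_v\delta_v(\mathbf X)\le C_0\Big(\sqrt{\frac d{kx}}+\sqrt{dm}\,\|\alpha^\top\mathbf Q\|_2\Big).$$

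*Proof.* See Appendix. □

The main theorem uses only the symmetry of $\mathbf J$. It therefore covers every scale of MUSAE, as well as AE and the second-order versions of both.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every pair law, all integers $k,d\ge1$, and all $\eta,\varepsilon\in(0,1]$.*

*(i) For every assignment of $k$ attributes to each node,*

$$\operatorname{Exc}_d\le(1+\eta)\,\Phi\Big(\frac{\lfloor d/B(\eta,\varepsilon)\rfloor}{k}\Big)+\varepsilon .$$

*(ii) Suppose that an integer $y\ge1$ satisfies*

$$\Phi(y)\le\varepsilon\qquad\text{and}\qquad d\,y\,\|\pi\|_2^2\le\varepsilon^6.\tag{4}$$

*Take the random $(k,m)$ assignment with $m=\lceil y/\varepsilon^2\rceil$. With probability at least $9/10$, every $\mathbf X$ of rank at most $d$ satisfies*

$$\operatorname{Exc}(\mathbf X)\ge(1-\eta)\,\Phi\Big(\frac{Cd}{\eta^2k}\Big)-C\sqrt b\,\varepsilon,\qquad \operatorname{Err}(\mathbf X)\ge(1-\eta)\,T\Big(\frac{Cd}{\eta^2k}\Big)-C\sqrt b\,\varepsilon .$$

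Condition (4) is what we mean by a sufficiently large network. For first-order walks on a regular graph, it asks that $|V|\ge dy/\varepsilon^6$, where $y$ nodes suffice to cover most of the walk distribution from a typical start.

*Proof.* (i) Put $s=\lfloor d/B(\eta,\varepsilon)\rfloor$. If $s=0$, the constant matrix suffices because $\Phi(0)=\Psi(1)$. Otherwise, fix $v$ and give each pair $(u,f)$ with $f\in F_u$ the mass $\mathbf K_{vu}/k$. The $s$ heaviest pairs, or all pairs if there are fewer, have total mass $1-\tau_v(s/k)$. Let $S_v$ be the set of attributes in these pairs. Then $1-p_v(S_v)\le\tau_v(s/k)$. Since $\rho=\pi$, Lemma 2 gives the claim.

(ii) Put $x=Cd/(\eta^2k)$ and $\tau_v=\tau_v(x)$. Again $\rho=\pi$, and $p_v=(\mathbf K\mathbf F)_{v\cdot}/k$. Since $m\le2y/\varepsilon^2$, condition (4) gives

$$\sqrt{dm}\,\|\pi\|_2\le\sqrt2\,\varepsilon^2.\tag{5}$$

*Step 1: the unconstrained loss is small.* Each $\nu_f$ has mean $1/(km)$ and variance at most $\|\pi\|_2^2/(k^2m)$. Hence $\zeta=\|\nu-U\|_1$ satisfies $\mathbb E\zeta\le\sqrt m\,\|\pi\|_2\le2\varepsilon^2$.

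Let $S_v$ now be the set of attributes of the $y$ heaviest nodes of $\mathbf K_{v\cdot}$. Then $\nu(S_v)\le y/m+\zeta\le\varepsilon^2+\zeta$ and $1-p_v(S_v)\le\tau_v(y)$. Superadditivity, applied on $S_v$ and on its complement, gives

$$\sum_f\Lambda(p_v(f),\nu_f)\le\Lambda(1,\varepsilon^2+\zeta)+\Psi(\tau_v(y)).$$

Average over $v$, and use (1) and Jensen's inequality:

$$\mathbb EL^*\le2\sqrt{3b}\,\varepsilon+\varepsilon\le5\sqrt b\,\varepsilon.\tag{6}$$

*Step 2: each row has a diffuse part.* We claim that $\sum_u\min(\mathbf K_{vu},\tau_v/x)\ge\tau_v$. If at least $x$ entries exceed $\tau_v/x$, those entries already give the inequality. If fewer do, the remaining entries have total mass at least $\tau_v$, by the definition of $\tau_v$.

When $\tau_v>0$, let $\mathbf Q_{v\cdot}$ be this truncated row, normalized to sum to one. Then

$$\mathbf Q_{vu}\le1/x,\qquad \tau_v\mathbf Q_{vu}\le\mathbf K_{vu},\qquad \tau_v\tilde p_v\le p_v .\tag{7}$$

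*Step 3: a lower bound for one row.* We treat two losses together. For nonnegative functions $\beta_+,\beta_-$, put

$$\ell_v(\mathbf X)=\int_{\mathbb R}\Big[\beta_+(z)\,p_v\{f:\mathbf X_{vf}\le z\}+b\beta_-(z)\,\nu\{f:\mathbf X_{vf}>z\}\Big]dz,$$

$$\psi(\tau)=\int_{\mathbb R}\min\big(\tau\beta_+(z),\,b\beta_-(z)\big)\,dz .$$

First take $\beta_\pm(z)=\sigma(\mp z)$. Then $\sum_v\pi_v\ell_v=L$. Splitting the second integral at $z=\log(\tau/b)$ shows that $\psi=\Psi$.

Next take $\beta_\pm=\sigma'$. Then $\psi(\tau)=\tau$ for $\tau\le1$, and

$$\sum_v\pi_v\ell_v=\sum_{v,f}\big[\mu_{vf}\sigma(-\mathbf X_{vf})+b\rho_v\nu_f\sigma(\mathbf X_{vf})\big].$$

The smaller of the two terms in each bracket is at most their average with weights $b\rho_v\nu_f/w_{vf}$ and $\mu_{vf}/w_{vf}$. That average is $b\rho_v\nu_f\mu_{vf}/w_{vf}$, which is at most $\Lambda(\mu_{vf},\rho_v\nu_f)/2$ by (1). Using $|a-a'|=a+a'-2\min(a,a')$ in (2), we obtain $\operatorname{Err}\ge\sum_v\pi_v\ell_v-L^*$.

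In both cases it therefore suffices to bound $\sum_v\pi_v\ell_v-L^*$ from below, and in both cases $\psi(\tau)\le2\sqrt{b\tau}$. For $\tau_v>0$ and every $z$,

$$\tilde p_v\{f:\mathbf X_{vf}\le z\}+\nu\{f:\mathbf X_{vf}>z\}\ge1-\delta_v(\mathbf X)-\zeta .$$

Together with (7), this yields

$$\ell_v(\mathbf X)\ge\psi(\tau_v)\big(1-\delta_v(\mathbf X)-\zeta\big).\tag{8}$$

No bound on the entries of $\mathbf X$ has been used.

*Step 4: averaging the rows.* Let $V'=\{v:\tau_v\ge\varepsilon^2\}$ and $\Omega=\sum_{v\in V'}\pi_v\psi(\tau_v)$. Then

$$\sum_v\pi_v\psi(\tau_v)-2\sqrt b\,\varepsilon\le\Omega\le2\sqrt b.\tag{9}$$

If $V'$ is empty, the claimed bounds are nonpositive for $C\ge2$ and there is nothing to prove. Otherwise set $\alpha_v=\pi_v\psi(\tau_v)/\Omega$ on $V'$. On this set $\psi(\tau_v)/\tau_v\le2\sqrt b/\varepsilon$. By (7) and $\pi^\top\mathbf K=\pi^\top$,

$$\Omega\,(\alpha^\top\mathbf Q)_u\le(2\sqrt b/\varepsilon)\,\pi_u .$$

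Thus (5) gives $\Omega\sqrt{dm}\,\|\alpha^\top\mathbf Q\|_2\le3\sqrt b\,\varepsilon$.

By (8) and $\ell_v\ge0$, every $\mathbf X$ of rank at most $d$ satisfies $\sum_v\pi_v\ell_v(\mathbf X)-L^*\ge\Omega-\Xi$, where

$$\Xi=\Omega\sup_{\operatorname{rank}\mathbf X'\le d}\sum_v\alpha_v\delta_v(\mathbf X')+\Omega\zeta+L^*\ \ge0 .$$

Lemma 3, (6) and (9) give

$$\mathbb E\,\Xi\le C_0\,\eta\,\Omega/\sqrt C+(3C_0+9)\sqrt b\,\varepsilon .$$

By Markov's inequality, with probability at least $9/10$ we have $\Xi\le20\,\mathbb E\,\Xi$ for both losses. Choose $C\ge\max(400C_0^2,\,60C_0+182)$ and apply (9). □

**Remark 1.** *The dependence on $dy$ in (4) is necessary.*

Take disjoint copies of the complete bipartite graph $K_{y,y}$, with first-order walks. Then $\Phi(y)=0$ at every scale, and $\mathbf M$ has at most $|V|/y$ distinct rows. So $\operatorname{Exc}_d=0$ for all attributes once $dy\|\pi\|_2^2=dy/|V|\ge1$. Yet $\Phi(Cd/(\eta^2k))\to\Psi(1)$ as $k\to\infty$.

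We now evaluate the worst case over bounded-degree networks. Fix $\Delta\ge3$ and put

$$H_\Delta=\frac{\Delta-2}{\Delta}\log(\Delta-1),\qquad \varsigma_\Delta=\frac{2\sqrt{\Delta-1}}{\Delta}\log(\Delta-1).$$

Let $\mathcal W_r(d,k)$ be the supremum of $\operatorname{Exc}_d$ for first-order MUSAE at scale $r$. The supremum is over all graphs of maximum degree at most $\Delta$ and all assignments of $k$ attributes per node.

**Theorem 2.** *Fix $\Delta$ and $b$. Let $r\to\infty$, with $d$ and $k$ depending on $r$ so that*

$$\frac{\log(d/k)-H_\Delta r}{\varsigma_\Delta\sqrt r}\to z\in[-\infty,\infty].$$

*Then, for a standard normal variable $\mathcal N$,*

$$\mathcal W_r(d,k)\to\Psi\big(\Pr[\mathcal N>z]\big).$$

Above this window, the factorization can be achieved on every such network. Below it, there are networks on which no embedding does asymptotically better than a constant.

*Proof.* Let $R_r$ be the distance from the start after $r$ steps of simple random walk on the $\Delta$-regular tree. Away from zero, it increases by one with probability $(\Delta-1)/\Delta$ and otherwise decreases by one. It visits zero finitely often, so it differs from a sum of independent such steps by an almost surely bounded amount. Hence

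$$\frac{R_r\log(\Delta-1)-H_\Delta r}{\varsigma_\Delta\sqrt r}\Rightarrow\mathcal N.\tag{10}$$

Lift a walk on a graph of maximum degree at most $\Delta$ to the universal covering tree. Its distance from the start has the same parity as $R_r$. Away from zero, this distance increases with probability at most $(\Delta-1)/\Delta$. Driving both distances by the same uniform variables therefore keeps the lifted distance at most $R_r$. A ball of integer radius $j\ge0$ contains at most $3(\Delta-1)^j$ nodes, so

$$\tau_v\big(3(\Delta-1)^j\big)\le\Pr[R_r>j].\tag{11}$$

On a $\Delta$-regular graph of girth greater than $2r$, the distribution after $r$ steps is the same as on the tree. It is uniform on each sphere, so each node at distance greater than $j$ has mass at most $(\Delta-1)^{-j}$. Hence

$$\tau_v(x)\ge\Pr[R_r>j]-x(\Delta-1)^{-j}.\tag{12}$$

Such graphs exist with arbitrarily many nodes [22]. They satisfy (4) with $y=\Delta^r$ once they are large enough.

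Fix $\eta$ and $\varepsilon$. For the upper bound we may assume $z>-\infty$, since always $\mathcal W_r\le\Psi(1)$. Then $x=\lfloor d/B(\eta,\varepsilon)\rfloor/k$ satisfies $\log x=\log(d/k)+O(1)$. Use (11) with $j=\lfloor\log_{\Delta-1}(x/3)\rfloor$. By (10) and Theorem 1(i),

$$\limsup\mathcal W_r\le(1+\eta)\Psi(\Pr[\mathcal N>z])+\varepsilon .$$

For the lower bound, use (12) with $x=Cd/(\eta^2k)$ and $j=\max(0,\lceil\log_{\Delta-1}x+r^{1/4}\rceil)$. The subtracted term tends to zero. By (10) and Theorem 1(ii),

$$\liminf\mathcal W_r\ge(1-\eta)\Psi(\Pr[\mathcal N>z])-C\sqrt b\,\varepsilon .$$

Let $\eta,\varepsilon\to0$. □

**Remark 2.** *On lattices the required dimension is polynomial in the scale.*

Consider a sufficiently large discrete torus of fixed dimension $a$. Chebyshev's inequality puts all but any fixed fraction of the walk on $O(r^{a/2})$ nodes. The standard bound $\max_u\mathbf P^r_{vu}=O(r^{-a/2})$ gives $\tau_v(x)\ge1-O(xr^{-a/2})$. By Theorem 1, the dimension needed to guarantee a fixed excess loss in $(0,\Psi(1))$ for all assignments is $\Theta(kr^{a/2})$. In particular, the lower bound does not rely on expansion.

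### B. Pooled case (AE)

Define $\mathcal W^{\mathrm{AE}}_t(d,k)$ in the same way as $\mathcal W_r(d,k)$, using the pooled first-order corpus with window $t$. The next theorem compares AE with MUSAE at the same total dimension.

**Theorem 3.** *Fix $\Delta$ and $b$. Let $t\to\infty$ with $\log(d/k)/(H_\Delta t)\to\theta\in(0,1)$. Then*

$$\mathcal W^{\mathrm{AE}}_t(d,k)\to\Psi(1-\theta),\qquad \frac1t\sum_{r=1}^t\mathcal W_r(\lfloor d/t\rfloor,k)\to(1-\theta)\Psi(1).$$

*The second limit is strictly smaller than the first.*

*Proof.* Let $\bar R$ be $R_r$ at an independent uniform time $r\in[t]$. The arguments for (11) and (12) apply to the pooled kernel, with $\bar R$ in place of $R_r$ and girth greater than $2t$. By (10), $\bar R\log(\Delta-1)/(H_\Delta t)$ converges in law to the uniform distribution on $[0,1]$.

Repeat the upper and lower bounds in the proof of Theorem 2, with $y=t\Delta^t$ and with $t^{1/4}$ in place of $r^{1/4}$. For both choices of $j$ we have $\Pr[\bar R>j]\to1-\theta$. This proves the first limit.

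Next, $\log(\lfloor d/t\rfloor/k)=\theta H_\Delta t+o(t)$. For fixed $a\in(0,1]$, apply Theorem 2 at scale $r=\lceil at\rceil$. The limit is $0$ if $a<\theta$ and $\Psi(1)$ if $a>\theta$. Integrating over $a$ and using bounded convergence proves the second limit. The strict inequality follows from strict concavity of $\Psi$ and $\Psi(0)=0$. □

Each algorithm is measured here against its own PMI target. The comparison concerns factorization error, and makes no claim about downstream prediction.

### C. Complexity analysis

It remains to pass from $\mu$ to the sampled corpus. Hats denote quantities computed from $\hat\mu$. The next theorem allows unequal numbers of attributes, walks of either order, and any length $l>t$. The graph need not be connected or aperiodic.

**Theorem 4.** *Suppose that $1\le|F_u|\le k$ for all $u$, and put $\kappa=k/\bar k$. Let $x\ge1$ be an integer and let $d\ge kxB(1,\varepsilon)$. Let $\hat{\mathbf X}$ have empirical loss within $\varepsilon$ of the infimum over matrices of rank at most $d$. Then*

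$$\mathbb E\operatorname{Err}(\hat{\mathbf X})\le\sqrt{(1+b)\big(\Psi(\gamma)+\varepsilon\big)}+(1+2b)\gamma,\qquad\text{where}\quad \gamma=\kappa\Big(5T(x)+2\sqrt{x|V|/n}\Big).$$

*Proof.* Call a pair $(v,u)$ *heavy* if $u$ is among the $x$ heaviest nodes of $\mathbf K_{v\cdot}$. There are at most $x|V|$ heavy pairs, and the other pairs have total $\mathbf J$-mass $T(x)$.

Each $\hat{\mathbf J}_{vu}$ is an average of $n$ independent $[0,1]$-valued variables with mean $\mathbf J_{vu}$, one for each walk. Its variance is therefore at most $\mathbf J_{vu}/n$. Using Cauchy–Schwarz on the heavy pairs and the triangle inequality on the others,

$$\mathbb E\|\hat{\mathbf J}-\mathbf J\|_1\le\sqrt{x|V|/n}+2T(x).$$

Normalization gives $\|\hat\mu-\mu\|_1\le2\|(\hat{\mathbf J}-\mathbf J)\mathbf F\|_1/\bar k\le2\kappa\|\hat{\mathbf J}-\mathbf J\|_1$. Hence $\mathbb E\|\hat\mu-\mu\|_1\le\gamma-\kappa T(x)$.

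Let $S_v$ be the union of the sets $F_u$ over heavy pairs $(v,u)$, and let $O=\{(v,f):f\notin S_v\}$. Then $|S_v|\le kx$ and $\mu(O)\le\kappa T(x)$, so $\mathbb E\hat\mu(O)\le\gamma$. Apply Lemma 2 to $\hat\mu$ with $\eta=1$. By concavity of $\Psi$,

$$\widehat{\operatorname{Exc}}(\hat{\mathbf X})\le2\Psi(\hat\mu(O))+2\varepsilon .$$

Now (3) and Jensen's inequality give $\mathbb E\,\widehat{\operatorname{Err}}(\hat{\mathbf X})\le\sqrt{(1+b)(\Psi(\gamma)+\varepsilon)}$. Finally, the last expression in (2) shows that, for every $\mathbf X$,

$$\big|\operatorname{Err}(\mathbf X)-\widehat{\operatorname{Err}}(\mathbf X)\big|\le\|\hat\mu-\mu\|_1+b\|\hat\rho\hat\nu^\top-\rho\nu^\top\|_1\le(1+2b)\|\hat\mu-\mu\|_1 .$$

Taking expectations completes the proof. □

Fix $\Delta$, $b$, $\kappa$ and the desired accuracy. By (10) and (11), first-order MUSAE at scale $r$ then needs at most

$$d=k\,e^{H_\Delta r+O(\sqrt r)}\ \text{ dimensions}\qquad\text{and}\qquad n=|V|\,e^{H_\Delta r+O(\sqrt r)}\ \text{ walks}.$$

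By (12) and the bound on $\operatorname{Err}$ in Theorem 1(ii), this dimension is necessary in the worst case for any training method and any corpus size.

## V. Discussion and Conclusion

The factorization theorem of [1] holds in a dimension proportional to the number of attributes per node times the number of likely destinations of the walk. On every sufficiently large network, some attributes require this dimension. At bounded degree, a dimension of $d$ per scale supports about $\log(d/k)/H_\Delta$ scales in the worst case.

The results have three limits. First, the constant factor between the two sides of Theorem 1 depends on the accuracy, and we have not optimized this dependence. Second, the lower bound is a worst case over attributes. Homophilous attributes can need fewer dimensions, which Lemma 2 captures, and we prove no lower bound for the particular choice $\mathbf F=\mathbf I$. Third, the upper bounds concern near-minimizers of the loss. They do not show that stochastic gradient descent finds one.

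## Appendix

We use the following standard results.

**(a) Gaussian interpolation** [23, Theorem 3.2.12]. If $\Gamma$ is an $s\times p$ standard Gaussian matrix with $p\ge s$, and $\mathbf z\ne0$ is fixed, then $\|\mathbf z\|_2^2/\big(\mathbf z^\top(\Gamma\Gamma^\top)^{-1}\mathbf z\big)$ has law $\chi^2_{p-s+1}$. Also, Chernoff's bound gives $\Pr[\chi^2_j\le j/4]\le(e^{3/4}/4)^{j/2}\le e^{-j/4}$.

**(b) Warren's theorem** [18]. If $N\ge p$, then $N$ real polynomials of degree at most two in $p$ variables realize at most $(8eN/p)^p$ sign vectors in $\{-,+\}^N$.

**(c) Haussler's bound** [24]. Let a family of sets have VC dimension at most $\mathsf v$, let $\lambda$ be a probability measure, and let $0<a\le1$. The family can be covered by $e(\mathsf v+1)(2e/a)^{\mathsf v}$ balls of radius $a$ in the pseudometric $\lambda(I\triangle I')$.

**(d) Symmetrization and chaining** [25]. Let $W_i(\cdot)$ be independent bounded random functions on a finite set, and let $\epsilon_i$ be independent uniform signs. Then

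$$\mathbb E\max_I\sum_i\big(\mathbb EW_i(I)-W_i(I)\big)\le2\,\mathbb E\max_I\sum_i\epsilon_iW_i(I).$$

For a finite set $\mathcal T$ of vectors with Euclidean covering numbers $N(\mathcal T,a)$, Dudley's inequality bounds $\mathbb E\max_{\mathbf w\in\mathcal T}\sum_i\epsilon_i\mathbf w_i$ by an absolute constant times $\int_0^\infty\sqrt{\log N(\mathcal T,a)}\,da$.

### Proof of Lemma 2

Let $h_f=(1,\Gamma_f)$, where the $\Gamma_f$ are independent standard Gaussian vectors in $\mathbb R^{d-1}$. The excess loss is the $\rho$-average of the row excesses

$$\sum_f\big[p_v(f)\phi(-\mathbf X_{vf})+b\nu_f\phi(\mathbf X_{vf})-\Lambda(p_v(f),\nu_f)\big].$$

We choose each $g_v$ as a function of the $h_f$, and bound the expected excess of its row.

Fix $v$, write $S=S_v$, and set

$$\tau_0=\frac{\varepsilon^2}{64b},\qquad\tau=\max\big(1-p_v(S),\tau_0\big),\qquad\lambda=\log(1+b/\tau),$$

$$A=\lambda+\log(6/\eta),\qquad z_0=\log(\tau/b)-\eta\lambda/2 .$$

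Then $2/3<\lambda\le2\log(9b/\varepsilon)$ and $\tau\lambda\le\Psi(\tau)$. For $f\in S$, define $z_f$ so that $z_0+z_f$ equals $\mathbf M_{vf}$ clipped to $[-A,A]$. Since $|z_0|\le3\lambda/2$,

$$|z_f|\le\tfrac52\lambda+\log(6/\eta)\le3\lambda\log(6/\eta).$$

Let $g$ be the least-norm solution of $g^\top\Gamma_f=z_f$ for $f\in S$, with $g=0$ if $S$ is empty. By (a), $\|g\|_2^2$ has the law of $\sum_{f\in S}z_f^2/\chi^2_{d-|S|}$. We have $d-|S|\ge d/2$. So, with probability at least $1-e^{-d/8}$,

$$\|g\|_2^2\le\frac{72\,s\,\lambda^2\log^2(6/\eta)}{d}\le\eta\lambda .$$

If $\|g\|_2^2\le\eta\lambda$, take $g_v=(z_0,g)$. Otherwise take $g_v=(-\log b,0)$, whose row loss is $\Psi(1)$. Since $d/8\ge\log(9b/\varepsilon)$, the second case contributes at most $2\sqrt b\,e^{-d/8}\le\varepsilon/2$ to the expected excess.

Now condition on $(\Gamma_f)_{f\in S}$, and assume that $\|g\|_2^2\le\eta\lambda$.

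*Entries in $S$.* These are exact apart from clipping. A clipped entry has binary relative entropy at most $\phi(-A)\le e^{-A}$. Their total excess is therefore at most

$$(1+b)e^{-A}=\frac{\eta(1+b)\tau}{6(\tau+b)}\le\frac{\eta\tau}3\le\frac{\eta\tau\lambda}2 .$$

*Entries outside $S$.* Each $\mathbf X_{vf}$ is conditionally normal, with mean $z_0$ and variance at most $\eta\lambda$. Jensen's inequality gives

$$\mathbb E\phi(\mathbf X_{vf})\le\log\big(1+e^{z_0+\eta\lambda/2}\big)=\log(1+\tau/b).$$

Since $\phi(-z)=\phi(z)-z$, it follows that $\mathbb E\phi(-\mathbf X_{vf})\le\lambda+\eta\lambda/2$. The expected loss of these entries, and hence their expected excess, is at most

$$\tau(\lambda+\eta\lambda/2)+b\log(1+\tau/b)=\Psi(\tau)+\eta\tau\lambda/2 .$$

Altogether, the expected row excess is at most $(1+\eta)\Psi(\tau)+\varepsilon/2$. Moreover $\Psi(\tau)\le\Psi(1-p_v(S))+\Psi(\tau_0)$, and $2\Psi(\tau_0)\le\varepsilon/2$ by (1). Averaging over $v$ gives the stated bound in expectation, so some realization of the $h_f$ satisfies it. □

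### Proof of Lemma 3

*Sampling rows.* Let $q=km$ be the size of the dictionary. Draw $v_1,\dots,v_q$ independently from $\alpha$, and independently of the attributes. Let $\mathcal C$ be the family of sets $\{(i,f):\mathbf Y_{if}<0\}$, where $\mathbf Y$ ranges over $q\times q$ matrices of rank at most $d+1$ with no zero entry. For $I\in\mathcal C$, put

$$Z_I=\frac1q\sum_{i=1}^q(U-\tilde p_{v_i})\{f:(i,f)\in I\}.$$

Fix the attributes and a matrix $\mathbf X$ of rank at most $d$. For each $i$, choose a threshold $z_i$ that attains $\delta_{v_i}(\mathbf X)$ and differs from every entry of that row. This is possible because a slight increase of a threshold leaves its sublevel set unchanged. The matrix $\mathbf Y_{if}=\mathbf X_{v_if}-z_i$ has rank at most $d+1$, so

$$\frac1q\sum_i\delta_{v_i}(\mathbf X)\le\max_{I\in\mathcal C}Z_I .$$

Take the expectation over the sampled rows, then the supremum over $\mathbf X$, and then the expectation over the attributes:

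$$\mathbb E\sup_{\mathbf X}\sum_v\alpha_v\delta_v(\mathbf X)\le\mathbb E\max_{I\in\mathcal C}Z_I.\tag{13}$$

*VC dimension.* The entries of $\mathbf Y$ are quadratic polynomials in $p=2q(d+1)$ variables. If $\mathcal C$ shatters $N\ge p$ entries, then (b) gives $2^{N/p}\le8eN/p$, and so $N<8p$. Thus $\mathcal C$ has VC dimension at most $32qd$.

*Chaining.* Condition on $v_1,\dots,v_q$. Put $a_{iu}=\mathbf Q_{v_iu}/q$ and $c_u=\sum_ia_{iu}$, and define

$$W_{uj}(I)=\frac1k\sum_ia_{iu}\,\mathbb 1\big[(i,(j,\xi_{uj}))\in I\big].$$

These random functions are independent over $(u,j)$. Since $\mathbb E\tilde p_v=U$, we have $Z_I=\sum_{u,j}\big(\mathbb EW_{uj}(I)-W_{uj}(I)\big)$.

For fixed attributes, Cauchy–Schwarz gives

$$\sum_{u,j}\big(W_{uj}(I)-W_{uj}(I')\big)^2\le\frac1{k^2}\sum_{u,j,i}c_ua_{iu}\,\mathbb 1\big[(i,(j,\xi_{uj}))\in I\triangle I'\big]=\varrho^2\lambda(I\triangle I').$$

Here $\varrho^2=\frac1k\sum_uc_u^2$ does not depend on the attributes, and $\lambda$ is a probability measure on entries that does not depend on $I$ or $I'$.

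The set of vectors $(W_{uj}(I))_{u,j}$ therefore has diameter at most $\varrho$. By (c), the logarithm of its covering number at radius $a\varrho$ is $O(qd\log(2/a))$ for $0<a\le1$. By (d), there is an absolute constant $C_0$ such that

$$\mathbb E\Big[\max_IZ_I\,\Big|\,v_1,\dots,v_q\Big]\le C_0\,\varrho\sqrt{qd}=C_0\Big(dm\sum_uc_u^2\Big)^{1/2}.\tag{14}$$

*Overlap of the sampled rows.* Each $c_u$ is an average of $q$ independent variables with mean $(\alpha^\top\mathbf Q)_u$. Since $\sum_u\mathbf Q_{vu}^2\le1/x$,

$$\mathbb E\sum_uc_u^2\le\frac1{qx}+\|\alpha^\top\mathbf Q\|_2^2 .$$

Insert this into (14) using Jensen's inequality, and recall that $q=km$. Together with (13), this proves the lemma. □
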